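# THE "NORTH POLE PROBLEM" FOR ARBITRARY RANDOM ORTHOGONAL MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract*

A uniform random rotation of the plane can be applied to a unit vector any number of times, and the result is always uniform on the circle. In dimension $p\ge3$, powers of a Haar distributed orthogonal matrix send a unit vector $x$ to points that bunch toward the poles $\pm x$. We ask how far this effect can be reduced by choosing a different distribution for the matrix. For all large $p$ and *every* random $p\times p$ orthogonal matrix $\Gamma$, we show that there is an $x$ for which, for infinitely many $k$, the mean of $|x'\Gamma^kx|$ exceeds its value for a uniform point by at least $(\frac1{2\pi}\log p-C)/p$. We then construct a random rotation for which $\Gamma^kx$ is within Wasserstein distance $(\frac2{\pi^2}\log p+C)/p$ of uniform for every $k$ and $x$. This determines the minimax distance asymptotically to within a factor $4/\pi$. In total variation, the minimax distance lies between constant multiples of $(p\log p)^{-1/2}$ and $p^{-1/2}$. When $p-2$ is prime, the effect can be made exponentially small for the first $p-3$ powers, but not for the first $p+3$.

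## 1. Introduction

Let $\mathcal O_p$ be the group of $p\times p$ orthogonal matrices and $\mathcal S_p$ the unit sphere in $R^p$, where $p\ge3$. Marzetta et al (2002), in work on signal constellations, observed that powers of a Haar distributed $\Gamma\in\mathcal O_3$ do not send a fixed vector to a uniform point. Eaton and Muirhead (2008) called this the "north pole problem". For Haar distributed $\Gamma\in\mathcal O_p$ and $k=2,3$, they found the exact distribution of
$$U_k=x'\Gamma^kx,\qquad x\in\mathcal S_p.\tag{1.1}$$
They also conjectured that $\sqrt p\,U_k$ is asymptotically $N(0,1)$ for each fixed $k$. Schröder and Timme (2021) give a geometric account of the asymmetry.

For high powers the effect does not fade as $p$ grows. The description of these powers in Rains (1997) implies that the limit is then $N(0,2)$, as we check in Section 2. Phillips (2022) showed that, on a compact connected Lie group, every absolutely continuous distribution leads to the same limiting eigenvalue distribution for high powers. These results leave open what can be achieved with singular distributions. Here we make no assumption about the distribution of $\Gamma$.

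Throughout, $\mathcal L(\cdot)$ denotes a probability law, $X$ is uniform on $\mathcal S_p$, and $\xi$ is the first coordinate of $X$. Also, $N$ is $N(0,1)$, $\Theta$ is uniform on $R/2\pi Z$, and $H$ is Haar distributed on $\mathcal O_p$. We take $X,N,\Theta,H$ to be independent of each other and of any given random matrix. The total variation distance between two laws is $d_{TV}$, and the Wasserstein distance $d_W$ is the least expected distance under a coupling. On $\mathcal S_p$ we use geodesic distance. The letters $c,C,p_0$ denote positive absolute constants, which may change from line to line.

Our main result says that some bunching is unavoidable.

**Theorem 1.1:** Let $p\ge p_0$, and let $\Gamma$ have any distribution on $\mathcal O_p$.

(a) There is an $x\in\mathcal S_p$ such that
$$\limsup_{k\to\infty}E|x'\Gamma^kx|\ \ge\ E|\xi|+\frac1{2\pi}\frac{\log p}{p}-\frac Cp.\tag{1.2}$$

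(b) There are $x\in\mathcal S_p$ and $u\in(0,1)$ such that
$$\limsup_{k\to\infty}P(|x'\Gamma^kx|>u)\ \ge\ P(|\xi|>u)+\frac c{\sqrt{p\log p}}.\tag{1.3}$$

To see how close these bounds are to the truth, let $r(\theta)$ be the $2\times2$ rotation through the angle $\theta$, and set
$$D_*(\theta)=r((p-1)\theta)\oplus r((p-3)\theta)\oplus\cdots.\tag{1.4}$$
The sum ends with $r(\theta)$ when $p$ is even, and with $r(2\theta)\oplus1$ when $p$ is odd.

**Theorem 1.2:** Let $p\ge3$ and $\Gamma_*=HD_*(\Theta)H'$. For every $k\ge1$ and $x\in\mathcal S_p$,
$$d_W(\Gamma_*^kx,X)\le\frac2{\pi^2}\frac{\log p}p+\frac Cp,\qquad d_{TV}(\Gamma_*^kx,X)\le\frac C{\sqrt p}.\tag{1.5}$$

In particular, $\Gamma_*$ has the $N(0,1)$ limit considered by Eaton and Muirhead, uniformly over all $k$. Since $z\mapsto|x'z|$ is 1-Lipschitz, the two theorems give, for $p\ge p_0$,
$$\frac1{2\pi}\log p-C\ \le\ p\,\inf_{\mathcal L(\Gamma)}\sup_{k,x}d_W(\Gamma^kx,X)\ \le\ \frac2{\pi^2}\log p+C\tag{1.6}$$
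and
$$\frac c{\sqrt{p\log p}}\ \le\ \inf_{\mathcal L(\Gamma)}\sup_{k,x}d_{TV}(\Gamma^kx,X)\ \le\ \frac C{\sqrt p}.\tag{1.7}$$
For the Haar distribution, the two suprema are at least $c/\sqrt p$ and $c$, respectively.

The logarithm in (1.6) is the one in Littlewood's conjecture on the $L^1$ norm of exponential sums. That conjecture was proved by Konyagin (1981) and McGehee et al (1981), and Bloom and Green (2026) improved the constant. Our Lemma 3.1 bounds the mean of $\log(1+|\tau|^2/\lambda^2)$ for an exponential sum $\tau$. Mahler measures of this kind already appear in recent preprints on the strong form of the conjecture (Alsalem (2026) and arXiv:2612.39753), and we claim no new $L^1$ bound. We prove the lemma directly because we need a bound at each level $\lambda$, with repeated frequencies allowed.

Section 2 reduces the problem to one about traces. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. Section 5 shows how much more can be done when only finitely many powers matter.

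## 2. A Reduction to Traces

We begin by passing from points of the sphere to their heights.

**Lemma 2.1:** Let $G$ be a random element of $\mathcal O_p$, and put $\Gamma=HGH'$ and $U=X'G^kX$. For every $x\in\mathcal S_p$,
$$d_{TV}(\Gamma^kx,X)\le d_{TV}(U,\xi),\qquad d_W(\Gamma^kx,X)\le d_W(U,\xi)+EU^2+\frac1p.$$

**Proof:** The height $x'\Gamma^kx=(H'x)'G^k(H'x)$ has the law of $U$. The law of $\Gamma^kx$ is invariant under orthogonal maps fixing $x$. Hence it is the law of $Ux+\sqrt{1-U^2}\,V$, where $V$ is independent of $U$ and uniform on the equator. The same representation holds for $X$, with $\xi$ in place of $U$. This gives the first inequality.

If the same $V$ is used for both points, their distance is
$$|\arcsin U-\arcsin\xi|\le|U-\xi|+U^2+\xi^2.$$
Since $E\xi^2=1/p$, the second inequality follows.

Write $t(g)$ for the trace of $g\in\mathcal O_p$, and let $M=(g+g')/2$. Then $2M^2=I+(g^2+g'^2)/2$. The fourth moments of $X$ therefore give
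$$E(X'gX)^2=\frac{(\operatorname{tr}M)^2+2\operatorname{tr}M^2}{p(p+2)}=\frac{t(g)^2+t(g^2)+p}{p(p+2)}\le\frac{t(g)^2}{p^2}+\frac2p.\tag{2.1}$$

The next lemma uses the method of Meckes (2009) for eigenfunctions of the Laplacian. The total variation estimate for $\xi$ goes back to Diaconis and Freedman (1987).

**Lemma 2.2:** Let $d$ be either $d_W$ or $d_{TV}$. For each fixed $g\in\mathcal O_p$,
$$d\Bigl(\sqrt p\,X'gX,\ N+\frac{t(g)}{\sqrt p}\Bigr)\le C\Bigl(\frac1{\sqrt p}+\frac{|t(g)|+|t(g^2)|}p\Bigr).\tag{2.2}$$
Also, $d(\sqrt p\,\xi,N)\le4/(p-1)$.

**Proof:** Suppose $h$ is 1-Lipschitz, or is continuous with values in $[0,1]$. Then Stein's equation
$$\phi'(y)-y\phi(y)=h(y)-Eh(N)$$
has a continuously differentiable solution with $|\phi'|\le2$ (Stein (1986)). Let $Y=Y(X)$ be an eigenfunction of the spherical Laplacian with eigenvalue $-\alpha$. Green's formula gives $\alpha E[Y\phi(Y)]=E[\|\nabla Y\|^2\phi'(Y)]$. Consequently
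$$d(Y,N)\le2E\bigl|\alpha^{-1}\|\nabla Y\|^2-1\bigr|.$$

The function $Y=\sqrt p\,(X'gX-t(g)/p)$ is a spherical harmonic of degree two, so $\alpha=2p$. Its gradient satisfies
$$\frac{\|\nabla Y\|^2}{2p}=2X'M^2X-2(X'MX)^2=1+X'g^2X-2(X'gX)^2.$$
Now (2.2) follows from (2.1), applied to $g$ and $g^2$, and the bound $|t(g)|\le p$. For $Y=\sqrt p\,\xi$ we have $\alpha=p-1$ and $\|\nabla Y\|^2=p(1-\xi^2)$, which gives the last assertion.

We can now verify the statements about the Haar distribution in Section 1. Let $\Gamma$ be Haar distributed, and let $k$ be sufficiently large in terms of $p$. By Rains (1997), given $\det\Gamma$, the eigenvalues of $\Gamma^k$ are conjugate pairs with independent uniform angles, apart from at most two eigenvalues $\pm1$. Thus $t(\Gamma^k)/\sqrt p$ is asymptotically $N(0,1)$, and the right side of (2.2) has mean $O(p^{-1/2})$. Hence $\mathcal L(\sqrt p\,U_k)\to N(0,2)$.

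By a *circle* we mean a continuous homomorphism $D:R/2\pi Z\to\mathcal O_p$, possibly trivial. The next lemma shows that it is enough to prove lower bounds for circles.

**Lemma 2.3:** Let $h$ be continuous on $[-1,1]$. For every random $\Gamma\in\mathcal O_p$,
$$\limsup_{k\to\infty}Eh(X'\Gamma^kX)\ \ge\ \inf_D Eh(X'D(\Theta)X),\tag{2.3}$$
where the infimum is over all circles.

**Proof:** Let $F(g)=Eh(X'gX)$, and let $\beta$ be the infimum in (2.3). By Weyl's equidistribution theorem,
$$F_n(g)=\lim_{J\to\infty}\frac1J\sum_{j=1}^JF(g^{j\,n!})$$
exists and is the Haar mean of $F$ over the closed group generated by $g^{n!}$.

The closed group generated by $g$ is a compact abelian Lie group. Its identity component $\mathcal T$ is a torus of finite index. Once $n!$ is divisible by this index, taking $n!$-th powers maps the group onto $\mathcal T$. For all large $n$, therefore, $F_n(g)$ is the mean of $F$ over $\mathcal T$.

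Haar measure on $(R/2\pi Z)^d$ is the weak limit of $\mathcal L(\Theta,m\Theta,\ldots,m^{d-1}\Theta)$ as $m\to\infty$, as one sees by integrating characters. So the mean over $\mathcal T$ is a limit of means over circles, and $\lim_nF_n(g)\ge\beta$ for every $g$.

Bounded convergence gives $\limsup_kEF(\Gamma^k)\ge EF_n(\Gamma)$ for each $n$. Letting $n\to\infty$ completes the proof.

## 3. The Lower Bound

Fix a circle $D$. Its trace is real and has the form
$$\tau(\theta)=t(D(\theta))=\sum_{j=0}^ma_je^{in_j\theta},\tag{3.1}$$
where $n_0<\cdots<n_m$ are integers and the $a_j$ are positive integers with sum $p$. Note that $t(D(\Theta)^2)=\tau(2\Theta)$ has the same law as $\tau(\Theta)$. Define
$$\Lambda(\lambda)=E\log\Bigl(1+\frac{\tau(\Theta)^2}{\lambda^2}\Bigr),\qquad \lambda_p(s)=\frac{\sqrt{1-e^{-ps}}}{2\sinh(s/2)}.$$

**Lemma 3.1:** If $s>0$ and $0<\lambda\le\lambda_p(s)$, then $\Lambda(\lambda)\ge s$.

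**Proof:** Let $T$ be the matrix indexed by $Z\times Z$ with $T_{u,u+n_j}=a_j/\lambda$ and all other entries zero. For a finite set $A$ of rows, put
$$Q(A)=\sum_{I\subset A}\ \sum_{J\subset Z,\ |J|=|I|}(\det T_{IJ})^2,$$
where the empty minor equals 1. By the Cauchy–Binet formula, $Q(\{1,\ldots,n\})$ is the $n\times n$ Toeplitz determinant with symbol $1+\tau^2/\lambda^2$. This symbol is positive and continuous, so Szegő's limit theorem (Grenander and Szegő (1958)) gives
$$\frac1n\log Q(\{1,\ldots,n\})\to\Lambda(\lambda).$$
It therefore suffices to prove
$$Q(A)\ge e^{s(|A|-p)}.\tag{3.2}$$

We use induction on $|A|$. Since $Q(A)\ge1$, we may assume $|A|>p$. Let $u=\min A$, and let $A_j$ be the set of rows of $A$ in which column $u+n_j$ vanishes. The nonzero entries of that column are in the rows $u+n_j-n_i$. When $i>j$, this row index is less than $u$. Hence
$$u\notin A_j,\qquad |A_j|\ge|A|-j-1.$$

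Take a nonzero minor $\det T_{IJ}$ with $I\subset A_j$. Column $u+n_j$ vanishes on $I$, so it is not in $J$. Adjoining this column and the row $u$ multiplies the minor by $\pm a_j/\lambda$. The resulting minor cannot arise from two values of $j$, because it would then have two columns supported on the single row $u$, and would be zero. Counting also the minors that omit row $u$, we obtain
$$\begin{aligned}Q(A)&\ge Q(A\setminus\{u\})+\lambda^{-2}\sum_ja_j^2\,Q(A_j)\\&\ge e^{s(|A|-p)}\,e^{-s}\Bigl(1+\lambda^{-2}\sum_ja_j^2e^{-js}\Bigr).\end{aligned}$$
Since the $a_j$ are positive integers with sum $p$,
$$\sum_ja_j^2e^{-js}\ge\sum_{i=0}^{p-1}e^{-is}=(e^s-1)\lambda_p(s)^2.$$
This proves (3.2) and completes the proof of Lemma 3.1.

Lemma 2.2 shows that the trace should be measured on the scale $\sqrt p$. Accordingly, set
$$Y=\frac{\tau(\Theta)}{\sqrt p},\qquad \mu=E|N+Y|-E|N|,\qquad \delta=E\min(Y^2,1).$$

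**Lemma 3.2:** For $p\ge4$ and every circle,
$$\mu\ge\frac{\log p-6}{2\pi\sqrt p},\qquad \delta\ge\frac1{6\sqrt{p\log p}}.\tag{3.3}$$

**Proof:** We first show that, for real $y$,
$$E|N+y|-E|N|\ge\frac1\pi\int_1^\infty\log\Bigl(1+\frac{y^2}{v^2}\Bigr)dv.\tag{3.4}$$
Both sides are even and vanish at zero. For $y>0$ their derivatives are $P(|N|\le y)$ and $\frac2\pi\arctan y$. The difference of these derivatives vanishes at $0$ and $\infty$. It first increases and then decreases, because $\sqrt{\pi/2}\,(1+y^2)e^{-y^2/2}-1$ changes sign once, from positive to negative. The difference is therefore nonnegative, and (3.4) follows.

By (3.4), Fubini's theorem and Lemma 3.1,
$$\pi\sqrt p\,\mu\ge\int_{\sqrt p}^\infty\Lambda(\lambda)\,d\lambda\ge\int_{1/p}^{1/\sqrt p}\bigl(\lambda_p(s)-\sqrt p\bigr)\,ds.$$
For $0<s\le1$ we have $\lambda_p(s)\ge(1-e^{-ps})/s-1$. The last integral is thus at least $\frac12\log p-3$, which proves the bound on $\mu$.

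Next take $\lambda=\sqrt{p/\log p}$ and $s=1/(2\lambda)$. Then $1/p\le s\le1/2$, so $\lambda_p(s)\ge1/(2s)=\lambda$. Lemma 3.1 gives $\Lambda(\lambda)\ge1/(2\lambda)$.

On the other hand, $\log(1+\tau(\Theta)^2/\lambda^2)$ is at most $Y^2\log p$. It is also at most $\log(1+p^2)\le3\log p$. Hence $\Lambda(\lambda)\le3\delta\log p$, and the bound on $\delta$ follows.

The error in Lemma 2.2 is small enough for part (a) of Theorem 1.1, but not for part (b). For that part we use a test function whose mean can be controlled to order $1/p$. Let $R$ have the $\chi^2_p$ distribution, put $\epsilon=1/4$, and define
$$h(u)=1-E\exp\Bigl(-\frac{\epsilon^2R^2u^2}{2p}\Bigr).\tag{3.5}$$

**Lemma 3.3:** For every circle,
$$Eh(X'D(\Theta)X)-Eh(\xi)\ge c\,\delta-\frac Cp.$$

**Proof:** Take $R$ independent of $X$, so that $Z=\sqrt R\,X$ is a standard normal vector. For fixed $g\in\mathcal O_p$ let
$$\psi_g(v)=E\cos(vZ'gZ/\sqrt p).$$
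If $V$ is $N(0,\epsilon^2)$, then
$$1-Eh(X'gX)=E\psi_g(V).\tag{3.6}$$

Let $c_1,\ldots,c_p\in[-1,1]$ be the eigenvalues of $(g+g')/2$. The characteristic function of a normal quadratic form gives $\psi_g(v)=\rho\cos\gamma$, where
$$\rho=\prod_j\Bigl(1+\frac{4v^2c_j^2}p\Bigr)^{-1/4},\qquad \gamma=\frac12\sum_j\arctan\frac{2vc_j}{\sqrt p}.$$
Put $y=t(g)/\sqrt p$, $b=t(g^2)/p$ and $\rho_0=e^{-v^2(1+b)/2}$. We have $\sum c_j^2=p(1+b)/2$ and $|b|\le1$. Taylor's theorem yields
$$0\le\rho-\rho_0\le\frac{2v^4}p,\qquad |\gamma-vy|\le\frac{4|v|^3}{3\sqrt p},$$
$$0\le\rho_0-e^{-v^2/2}\Bigl(1-\frac{v^2b}2\Bigr)\le\frac{v^4b^2}8.$$
Also $e^{-v^2}\le\rho\le1$, and
$$\tfrac12(1-\cos vy)-\tfrac12(\gamma-vy)^2\le1-\cos\gamma\le v^2y^2+(\gamma-vy)^2.$$
Writing $\psi_g=\rho-\rho(1-\cos\gamma)$, we conclude that
$$\psi_g(v)\le e^{-v^2/2}\Bigl(1-\frac{v^2b}2\Bigr)+\frac{v^4b^2}8-\frac{e^{-v^2}}2(1-\cos vy)+\frac{2v^4+v^6}p\tag{3.7}$$
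and
$$\psi_g(v)\ge e^{-v^2/2}\Bigl(1-\frac{v^2b}2\Bigr)-v^2y^2-\frac{2v^6}p.\tag{3.8}$$

First take $g=H$. Then $X'HX$ has the law of $\xi$, and invariance under sign changes gives $Et(H)^2=Et(H^2)=1$. From (3.6) and (3.8),
$$1-Eh(\xi)\ge Ee^{-V^2/2}-C/p.\tag{3.9}$$

Now take $g=D(\Theta)$. Then $Eb\ge0$, because the constant term of (3.1) is nonnegative. Also $Eb^2=E\tau(\Theta)^2/p^2\le\delta$. With $\kappa=1+2\epsilon^2$, we have for each fixed $y$
$$E\bigl[e^{-V^2}(1-\cos Vy)\bigr]=\kappa^{-1/2}\bigl(1-e^{-\epsilon^2y^2/(2\kappa)}\bigr)\ge\frac{\epsilon^2}8\min(y^2,1).$$
So (3.6) and (3.7) give
$$1-Eh(X'D(\Theta)X)\le Ee^{-V^2/2}-\Bigl(\frac{\epsilon^2}{16}-\frac{3\epsilon^4}8\Bigr)\delta+\frac Cp.$$
The coefficient in parentheses is $5/2048$. Comparison with (3.9) completes the proof of Lemma 3.3.

**Proof of Theorem 1.1:** Let $U=X'D(\Theta)X$ for a circle $D$. Apply Lemma 2.2 conditionally on $\Theta$, and note that $E|Y|\le E|N+Y|\le1+\mu$. This gives
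$$\sqrt p\,(E|U|-E|\xi|)\ge\mu-\frac{C(1+\mu)}{\sqrt p}.$$
By Lemma 3.2, for $p\ge p_0$,
$$E|U|\ge E|\xi|+\frac{\log p}{2\pi p}-\frac Cp.$$
The bound does not depend on $D$. By Lemma 2.3, it also holds for $\limsup_kE|X'\Gamma^kX|$. By the reverse Fatou lemma, it then holds for the average over $x$ of $\limsup_kE|x'\Gamma^kx|$. Some $x$ therefore satisfies (1.2).

For (b), Lemmas 2.3, 3.2 and 3.3 show that, for $p\ge p_0$,
$$\limsup_k\,\bigl[Eh(X'\Gamma^kX)-Eh(\xi)\bigr]\ge\frac c{\sqrt{p\log p}}.$$
The function $h$ in (3.5) is even, continuous and increasing on $[0,1]$, with $h(0)=0$ and $h\le1$. Hence $h(w)=\int1\{|w|>u\}\,\nu(du)$ for a measure $\nu$ on $(0,1)$ of mass at most one. The reverse Fatou lemma, now applied in the pair $(x,u)$, gives (1.3). This completes the proof.

## 4. A Nearly Optimal Random Rotation

The trace of the circle (1.4) is the Dirichlet kernel
$$\tau(\theta)=\frac{\sin p\theta}{\sin\theta}.$$
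Its mean square is $p$, about the same as for a high power of a Haar matrix. However, nearly all of this comes from a small set of angles.

**Lemma 4.1:** Let $B$ be the event that $\Theta$ is within $p^{-1/2}$ of a multiple of $\pi$, and write $\tau=\tau(\Theta)$. Then $P(B)\le p^{-1/2}$, $E|\tau|\le C\log p$, and
$$E[|\tau|1_B]\le\frac2{\pi^2}\log p+C,\qquad E[\tau^21_{B^c}]\le C\sqrt p,\qquad |E[\tau1_{B^c}]|\le\frac C{\sqrt p}.$$

**Proof:** We have $P(B)=2/(\pi\sqrt p)$. The bounds on $E|\tau|$ and $E[\tau^21_{B^c}]$ follow from $|\tau(\theta)|\le\min(p,1/|\sin\theta|)$. Since $|\sin|$ has mean $2/\pi$,
$$E[|\tau|1_B]=\frac2\pi\int_0^{\sqrt p}\frac{|\sin s|}s\,ds+O(1)=\frac2{\pi^2}\log p+O(1).$$
On each of the two arcs that make up $B^c$, the function $1/\sin\theta$ has maximum modulus and total variation $O(\sqrt p)$. Integration by parts against $\sin p\theta$ gives the last bound.

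**Proof of Theorem 1.2:** Since $D_*(\Theta)^k=D_*(k\Theta)$, all positive powers of $\Gamma_*$ have the same law. So we may take $k=1$. Let $U=X'D_*(\Theta)X$, $Y=\tau(\Theta)/\sqrt p$ and $Y_0=Y1_{B^c}$. Let $d$ be either distance. Lemma 2.2, applied conditionally on $\Theta$, and Lemma 4.1 give
$$d(\sqrt p\,U,N+Y)\le C/\sqrt p.$$
Replacing $Y$ by $Y_0$ costs at most $P(B)$ in total variation, and at most $E[|Y|1_B]$ in Wasserstein distance.

If $h$ is 1-Lipschitz or takes values in $[0,1]$, the first two derivatives of $y\mapsto Eh(N+y)$ are bounded by an absolute constant. By Taylor's theorem and Lemma 4.1,
$$d(N+Y_0,N)\le C\bigl(|EY_0|+EY_0^2\bigr)\le C/\sqrt p.$$
Finally, $d(N,\sqrt p\,\xi)\le4/(p-1)$. Adding these bounds and rescaling,
$$d_{TV}(U,\xi)\le\frac C{\sqrt p},\qquad d_W(U,\xi)\le\frac2{\pi^2}\frac{\log p}p+\frac Cp.$$
By (2.1), $EU^2\le3/p$. Lemma 2.1 now gives (1.5), and the proof is complete.

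## 5. The First $K$ Powers

Theorem 1.1 does not say how soon the bunching appears. We first show that a smaller effect must appear after about $p$ steps.

**Theorem 5.1:** Let $p\ge3$ and $K\ge1$. For every random $\Gamma\in\mathcal O_p$ there are $1\le k\le K$ and $x\in\mathcal S_p$ with
$$d_{TV}(\Gamma^kx,X)\ge E(x'\Gamma^kx)^2-\frac1p\ge\frac{p-2-p^2/K}{p(p+2)}.\tag{5.1}$$

**Proof:** The first inequality holds because $0\le(x'z)^2\le1$ on the sphere. If $g$ has eigenvalues $e^{i\theta_1},\ldots,e^{i\theta_p}$, put
$$q_k=t(g^k)^2+t(g^{2k})=\sum_{j,l}e^{ik(\theta_j-\theta_l)}+\sum_je^{2ik\theta_j}.$$
The Fejér kernel $\sum_{|k|\le K}(1-\frac{|k|}{K+1})e^{ik\theta}$ is nonnegative and equals $K+1$ at zero. Keeping only the terms with $j=l$, we get
$$q_0+2\sum_{k=1}^K\Bigl(1-\frac k{K+1}\Bigr)q_k\ge p(K+1).$$
Here $q_0=p^2+p$, and the weights $w_k=\frac2K(1-\frac k{K+1})$ sum to one. Thus $\sum w_kq_k\ge p-p^2/K$. By (2.1),
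$$\sum_{k=1}^Kw_kE(X'\Gamma^kX)^2\ge\frac{2p-p^2/K}{p(p+2)}.$$
Some $k$ and $x$ attain at least this average, which proves (5.1).

For large $p$, the bound (5.1) has order $p^{-2}$ when $K=p+3$, and order $p^{-1}$ when $K=2p$. To construct examples in the other direction, write $n=p-2$.

**Lemma 5.2:** Let $\Gamma=HGH'$ as in Lemma 2.1, and define $b_\ell$ by
$$\sum_{\ell\ge0}b_\ell z^\ell=E\,\frac{1-z^2}{\det(I-zG^k)},\qquad |z|<1.\tag{5.2}$$
Then, for every $x\in\mathcal S_p$,
$$4\,d_{TV}(\Gamma^kx,X)^2\le\sum_{\ell\ge1}b_\ell^2\Big/\binom{\ell+n}n.\tag{5.3}$$

**Proof:** The spherical harmonics of degree $\ell$ form an absolutely irreducible representation of $\mathcal O_p$. Its dimension is $d_\ell=\binom{\ell+n}n+\binom{\ell+n-1}n$, and its character satisfies
$$\sum_\ell\chi_\ell(g)z^\ell=\frac{1-z^2}{\det(I-zg)}.$$
So $b_\ell=E\chi_\ell(G^k)$. By Schur's lemma, $E\phi(\Gamma^kx)=b_\ell\phi(x)/d_\ell$ for each harmonic $\phi$ of degree $\ell$.

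An orthonormal basis of these harmonics satisfies $\sum_i\phi_i(x)^2=d_\ell$. The squares of the degree $\ell$ coefficients of $\mathcal L(\Gamma^kx)$ therefore sum to $b_\ell^2/d_\ell$. If the series in (5.3) converges, this law has a density $1+\psi$ with respect to the uniform law, and $\|\psi\|_2^2=\sum_{\ell\ge1}b_\ell^2/d_\ell$. The Cauchy–Schwarz inequality finishes the proof.

**Theorem 5.3:** (a) If $p-2$ is prime, there is a random $\Gamma\in\mathcal O_p$ such that
$$d_{TV}(\Gamma^kx,X)\le2^{-(p-2)/2}\qquad\text{for all }1\le k\le p-3,\ x\in\mathcal S_p.$$

(b) For every $p\ge p_0$, there is a random $\Gamma\in\mathcal O_p$ such that
$$d_{TV}(\Gamma^kx,X)\le\frac{C\log p\,\log(k+1)}p\qquad\text{for all }k\ge1,\ x\in\mathcal S_p.$$

**Proof:** Take $\Gamma=HGH'$ with $G=r(\Theta)\oplus\Pi$, where $\Pi$ is an $n\times n$ permutation matrix with cycle lengths $m_i$. If $k$ is coprime to every $m_i$, then $\Pi^k$ has the same cycle lengths. The factor $(1-z^2)/\det(I-z\,r(k\Theta))$ is the Poisson kernel, which has mean one. Thus (5.2) becomes
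$$\sum_\ell b_\ell z^\ell=\prod_i(1-z^{m_i})^{-1}.$$

For (a), use a single cycle of length $n$. The right side of (5.3) is
$$\sum_{j\ge2}\binom{jn}n^{-1}\le\sum_{j\ge2}j^{-n}\le3\cdot2^{-n},$$
which proves (a).

For (b) we use Vinogradov's theorem: every large odd integer $n'$ has at least $cn'^2/\log^3n'$ ordered representations as a sum of three primes (Davenport (2000), Chapter 26). If $n$ is odd, put $n'=n$. If $n$ is even, choose one cycle length $m_0$ uniformly among the primes in $[n/4,n/2]$, and put $n'=n-m_0$. Then choose three cycle lengths uniformly among the representations of $n'$ in which all three primes are at least $\sqrt n$. These choices are made independently of $H$ and $\Theta$.

The restriction on the primes excludes at most $3n^{3/2}$ representations, and a given prime occurs in at most $Cn/\log n$ representations. Hence any given prime is a cycle length with probability at most $C\log^2n/n$. The integer $k$ has at most $2\log k/\log n$ prime factors that are at least $\sqrt n$. So $k$ is coprime to all the cycle lengths except with probability at most $C\log n\log k/n$.

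Condition on cycle lengths coprime to $k$. Then $b_\ell=0$ for $0<\ell<\sqrt n$, and $0\le b_\ell\le(\ell+1)^3$ because there are at most four cycles. When $\ell\ge\sqrt n\ge10$, we have $\binom{\ell+n}n\ge\binom{\ell+n}{10}\ge c(\ell+n)^{10}$. The right side of (5.3) is therefore at most $Cn^{-3}$. This proves (b).

Part (a) and Theorem 5.1 show that, for large $p$ with $p-2$ prime, exponential accuracy is possible up to $K=p-3$ and impossible at $K=p+3$. Part (b) shows that the first power with an excess as large as that in (1.3) may exceed $\exp(c\sqrt p/\log^{3/2}p)$.

Lemma 5.2 also removes the effect at $k=2$ exactly, in every odd dimension. Let $G=r(\Phi)\oplus\eta\Pi$, where $\Pi$ is an $n$-cycle, $\eta$ is a fair random sign, and $\Phi$ is independent of $\eta$ with density $(1-\cos2n\phi)/(2\pi)$. For $k=1$, (5.2) equals $(1-z^{2n})/(1-z^{2n})=1$. For $k=2$, it equals $(1-z^n)/(1-z^n)=1$. So $\Gamma x$ and $\Gamma^2x$ are both uniform for every $x$.

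Finally, two gaps remain: the factor $4/\pi$ between the constants in (1.6), and the factor $\sqrt{\log p}$ in (1.7). We conjecture that the constant $2/\pi^2$ and the order $p^{-1/2}$ given by $\Gamma_*$ are correct, but we have not proved either statement.
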